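# Exact PCA thresholds under sparse noise: discontinuous recovery and a doubly logarithmic shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Principal Component Analysis (PCA) of a rank-one signal corrupted by the weighted adjacency matrix of a random graph with prescribed degrees bounded by $d$. Adomaityte, Sicuro and Vivo derived a recovery threshold for this model by the replica method. We determine the phase diagram rigorously, for general bounded degrees and weights, and find that it departs from their picture in two ways. First, the noise need not have a structural outlier. An explicit Fredholm determinant decides whether it has one, and in their main Poissonian example it does not, which raises the threshold. Second, the overlap of the signal eigenvector jumps when its eigenvalue leaves the bulk, unless the noise is homogeneous. We then locate this jump at finite size $N$. It precedes its limiting position by an explicit constant times $(\log\log N)^{-2}$, so recovery succeeds at the limiting threshold itself. The proof includes a sharp Lifshitz-tail bound, which settles a conjecture of Bapst and Semerjian for bond disorder.

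## I. Introduction

A basic problem in high-dimensional inference is to estimate a vector $x\in\mathbb R^N$ from

$$A=J+\frac{\theta}{N}xx^\top ,\tag{1}$$

where $J$ is a symmetric noise matrix and $\theta$ is the signal strength. PCA returns the top eigenvector of $A$. For dense Wigner noise, an eigenvalue leaves the bulk at a critical value of $\theta$, and the overlap of its eigenvector with $x$ then grows continuously from zero. This is the BBP transition [2, 3].

Adomaityte, Sicuro and Vivo [1] took $J$ to be a weighted random graph of bounded degree. Their replica computation gives recursive distributional equations for the top eigenpair. It also gives a recovery threshold $\theta_{\rm crit}$, at which the signal eigenvalue overtakes a structural outlier of the noise. For regular graphs they found a lower threshold $\theta_{\rm b}$, above which the second eigenvector carries the signal. For fluctuating degrees they expected the same scenario, with an overlap growing continuously from $\theta_{\rm b}$, and left its treatment open.

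We prove a corrected form of this theory and carry it to the next order in $N$.

- We identify both thresholds, and the overlaps on either side of them, for every bounded degree law with maximum at least three and every bounded weight law.
- We show that the transition at $\theta_{\rm b}$ is discontinuous for all inhomogeneous noise.
- We compute the leading finite-size shift of this transition, with its exact constant.
- When a structural outlier exists, we resolve the jump at $\theta_{\rm crit}$ on the scale $N^{-1/2}$.

### A. Related works

The reduction of a rank-one perturbation to a scalar equation is standard, and we follow [3]. BBP theorems for sparse noise with diverging degrees are proved in [4, 5]. Bocchi et al. [6] showed that a BBP transition is discontinuous when the Stieltjes transform of the noise has a finite derivative at the edge. Discontinuities caused by eigenvalue crossings are studied in [1, 7].

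The top eigenvalue of the sparse noise itself was computed by cavity and replica methods in [8]. For unweighted regular graphs, the second eigenvalue is given by Friedman's theorem [9]. For the normalised adjacency matrix of irregular graphs, Dogon and Maor [10] suggested heuristically that rare subtrees produce eigenvalues within $O((\log\log N)^{-2})$ of the edge. Our lower bound on the edge uses subtrees in this way. The harder part is the matching upper bound.

Bapst and Semerjian [11] conjectured the sharp form of the Lifshitz tail on the Bethe lattice and proved the lower bound. The double-exponential order of the tail was proved for diagonal disorder in [12].

We borrow three techniques. The trace expansion adapts the polynomial method of Chen, Garza-Vargas, Tropp and van Handel [13]; see [14] for a combination of that method with a cycle expansion in a degree-regular block model. The Lifshitz bound uses an approximate Haagerup–de la Harpe inequality [15], of a kind first given by Badea and Cassier [16]. The determinant is analysed through Ruelle's trace formula [17] and a symmetrisation like the one known for the Gauss map [18].

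### B. Outline

Section II defines the model. Section III states the results, and Section IV applies them to regular and Poissonian noise. Section V lists open points. The Appendices contain the proofs.

## II. The model

Let $(p_k)$ be a probability law on $\{0,\dots,d\}$, with $d=k_{\max}\ge3$ and $p_d>0$. Put

$$b=d-1,\qquad c=\sum_k kp_k,\qquad r_k=\frac{kp_k}{c},\qquad \kappa=\sum_k(k-1)r_k .$$

A degree sequence with values in $\{0,\dots,d\}$ and even sum is *admissible* if the number $N_k$ of vertices of degree $k$ satisfies $|N_k-Np_k|\le N^{2/3}$ for all $k$. Independent degrees conditioned on an even sum are admissible with probability tending to one (whp).

We draw a uniform simple graph with admissible degrees and give its edges i.i.d. bounded weights, distributed as $W$. Its weighted adjacency matrix is $J$. The signal is independent of $J$ and has i.i.d. centred entries, distributed as $X$. By rescaling we may assume

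$$\operatorname{ess\,sup}|W|=1,\qquad \mathbb EX^2=1 .$$

No condition is placed on $\mathbb EW$. Set

$$\rho=\kappa\,\mathbb E[W^2]/b\le1 .$$

We call the noise *homogeneous* if $\rho=1$. This happens exactly when $p_0+p_d=1$ and $|W|=1$ almost surely.

Eigenvalues are listed in decreasing order. The eigenvectors $v_j$ of $A$ are normalised by $\|v_j\|^2=N$ and $\langle x,v_j\rangle\ge0$. The squared overlaps are $O_j=\langle x,v_j\rangle^2/N^2$.

### A. The limiting tree

Let $\mathcal T$ be the Galton–Watson tree in which the root $o$ has $k\sim p$ children and every other vertex has $k-1$ children, with $k\sim r$. Its edges carry i.i.d. weights. Let $\mathcal T'$ be the same tree with the second rule applied also at the root. The weighted adjacency operators of both trees have norm at most

$$\lambda_{\rm b}=2\sqrt b$$

by Lemma A.1. Let $\mu$ be the expected spectral measure of $\mathcal T$ at $o$, which is symmetric, and put

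$$Q(z)=\int\frac{\mu(dt)}{z-t}.$$

Let $g(z)$ be the Green function of $\mathcal T'$ at its root. Its expansion in closed walks is dominated by that of the $b$-ary tree. It therefore converges for all complex $|z|\ge\lambda_{\rm b}$, and

$$|g(z)|\le g_*(|z|),\qquad g_*(t)=\frac{t-\sqrt{t^2-4b}}{2b}\le b^{-1/2}.\tag{2}$$

In particular $Q(\lambda_{\rm b})\le(\lambda_{\rm b}-d/\sqrt b)^{-1}<\infty$.

### B. The structural eigenvalue

Draw $k$ from the law $(k-1)r_k/\kappa$. With independent copies $g_i$ of $g$ and $W_i$ of $W$, put

$$\gamma(z)=\Big(z-\sum_{i=1}^{k-2}W_i^2g_i(z)\Big)^{-1}.$$

By (2), $|\gamma|\le\gamma_{\rm b}:=\sqrt b/(b+1)<\frac12$. Define two operators on $\ell^2(\{0,1,\dots\})$ by

$$H(z)_{mn}=\kappa\binom{m+n}{n}\mathbb E\big[\gamma(z)^{m+n+1}\big],\qquad D=\operatorname{diag}\big(\mathbb EW^{2n+1}\big).\tag{3}$$

The entries of $H$ are absolutely summable. Hence $\Delta(z)=\det(1-H(z)D)$ is continuous on $|z|\ge\lambda_{\rm b}$ and analytic on $|z|>\lambda_{\rm b}$. For real $\lambda\ge\lambda_{\rm b}$ the operator $H(\lambda)$ is positive (Appendix B). Let $\chi(\lambda)$ be the top of the spectrum of $H^{1/2}DH^{1/2}$.

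**Lemma 1.** *We have $\chi(\lambda_{\rm b})\le\kappa/\sqrt b$. If $\chi(\lambda_{\rm b})>1$, then $\Delta$ has exactly one zero $\lambda_{\rm s}$ in $(\lambda_{\rm b},\infty)$, and it is simple. Otherwise $\Delta$ has no zero there. Finally, $\Delta(\lambda_{\rm b})=0$ if and only if $\chi(\lambda_{\rm b})=1$.*

If $\chi(\lambda_{\rm b})>1$ we speak of the *structural phase*, and set $\iota=1$ and $\lambda_*=\lambda_{\rm s}$. Otherwise we speak of the *Lifshitz phase*, and set $\iota=0$ and $\lambda_*=\lambda_{\rm b}$.

## III. Main results

Define the two thresholds

$$\theta_{\rm b}=\frac1{Q(\lambda_{\rm b})},\qquad \theta_{\rm crit}=\frac1{Q(\lambda_*)}\ge\theta_{\rm b}.\tag{4}$$

For $\theta>\theta_{\rm b}$, define $\lambda_\theta>\lambda_{\rm b}$ and $q_\theta>0$ by

$$\theta\,Q(\lambda_\theta)=1,\qquad q_\theta^2=-\frac1{\theta^2Q'(\lambda_\theta)}.$$

For $\theta\le\theta_{\rm b}$, put $\lambda_\theta=\lambda_{\rm b}$. Limits of random quantities are in probability unless stated otherwise.

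**Result 1 (Top eigenvalues and recovery threshold).** *For every $\theta>0$,*

$$\lambda_1(A)\to\max(\lambda_*,\lambda_\theta),\qquad \lambda_2(A)\to\min(\lambda_*,\lambda_\theta).$$

*The overlaps behave as follows.*

1. *If $\theta<\theta_{\rm b}$, then $O_j\to0$ for every fixed $j$.*
2. *If $\theta_{\rm b}<\theta<\theta_{\rm crit}$, then $O_1\to0$ and $O_2\to q_\theta^2$.*
3. *If $\theta>\theta_{\rm crit}$, then $O_1\to q_\theta^2$.*

**Result 2 (Components of the signal eigenvector).** *Let $v=v_2$ in case 2 and $v=v_1$ in case 3. The empirical law of the triples $(k_i,x_i,v(i))$, where $k_i$ is the degree of $i$, converges weakly to the law of $(k,X,V)$. Here $k\sim p$ and*

$$V=\frac{\theta q_\theta X+\sum_{i=1}^kW_ih_i/\omega_i}{\lambda_\theta-\sum_{i=1}^kW_i^2/\omega_i}.\tag{5}$$

*The $(\omega_i,h_i)$ are independent copies of the pair $(\omega,h)$ defined in (17). With $k\sim r$, this pair satisfies*

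$$(\omega,h)\overset{\rm d}=\Big(\lambda_\theta-\sum_{i=1}^{k-1}\frac{W_i^2}{\omega_i},\ \ \theta q_\theta X+\sum_{i=1}^{k-1}\frac{W_ih_i}{\omega_i}\Big).\tag{6}$$

*Moreover $\mathbb EV^2=1$ and $\mathbb E[XV]=q_\theta$.*

**Remark 1 (Comparison with the replica result).** Equations (5) and (6) are those of [1], now proved and extended to the second eigenvector. The threshold (4) also has the form found there. However, the argument of $Q$ is a structural eigenvalue only when $\chi(\lambda_{\rm b})>1$, and $\mathbb EW\ne0$ does not guarantee this. The noise is in the Lifshitz phase whenever $\kappa\le\sqrt b$. It is also in that phase whenever $W$ is symmetric, since then $D=0$. For unit weights $\chi\ge H_{00}\ge\kappa/\lambda$, so $\kappa>2\sqrt b$ ensures the structural phase.

**Result 3 (Order of the transition).** *The limit $q_{\rm b}=\lim_{\theta\downarrow\theta_{\rm b}}q_\theta$ exists. It is zero for homogeneous noise and strictly positive for all other noise.*

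Result 1 does not say what happens at $\theta_{\rm b}$, or where the jump occurs at a given size. To answer this we use a mild condition on the weights: for some $a>0$ and all small $\delta$,

$$\mathbb P(|W|\ge1-\delta)\ge\exp(-\delta^{-a}).\tag{7}$$

It holds, for example, if $|W|$ has an atom at $1$, or a density that vanishes at most polynomially there. Put

$$R_N=\log_b\log N,\qquad \tau_N=\frac{\log R_N}{R_N^3}.$$

**Result 4 (Finite-size threshold).** *Assume that $\rho<1$, that $\chi(\lambda_{\rm b})\neq1$, and that (7) holds. There is a constant $C_*$ with the following properties.*

*(a) Whp,*

$$\Big|\lambda_{1+\iota}(J)-\lambda_{\rm b}+\frac{\pi^2\sqrt b}{R_N^2}\Big|\le C_*\tau_N .$$

*(b) Assume also $\mathbb EX^4<\infty$, and let*

$$\theta_N=\theta_{\rm b}-\frac{\pi^2\sqrt b}{q_{\rm b}^2\,R_N^2}.$$

*For every sequence $\theta=\theta(N)\to\theta_{\rm b}$,*

$$O_{1+\iota}\to\begin{cases}0&\text{if }\theta\le\theta_N-C_*\tau_N,\\ q_{\rm b}^2&\text{if }\theta\ge\theta_N+C_*\tau_N.\end{cases}$$

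*In particular, $O_{1+\iota}\to q_{\rm b}^2>0$ at $\theta=\theta_{\rm b}$.*

**Remark 2 (Lifshitz tail).** Proposition A.2 shows that, for $\rho<1$ and large $R$,

$$\mu\big([\lambda_{\rm b}\cos(\pi/R),\infty)\big)\le\exp(-b^RR^{-C}).$$

Choosing $b^RR^{-C}=n$ gives, for even $n$,

$$\frac1n\log\int t^n\,\mu(dt)\le\log\lambda_{\rm b}-(1+o(1))\frac{(\pi\log b)^2}{2(\log n)^2}.$$

For bond disorder on the Bethe lattice, this matches the lower bound proved in [11] and establishes the conjecture in Eq. (13) of that paper.

**Result 5 (Crossing window).** *In the structural phase, let $u_j$ be the unit eigenvectors of $J$ and put*

$$\frac1{\hat\theta_N}=\frac1N\sum_{j\ge2}\frac{\langle x,u_j\rangle^2}{\lambda_1(J)-\lambda_j(J)}.$$

*Then $\hat\theta_N\to\theta_{\rm crit}$. At $\theta=\hat\theta_N+s/\sqrt N$, with $s$ fixed, $O_1$ converges in law to*

$$\frac{q_{\rm c}^2}{2}\Big(1+\frac{s}{\sqrt{s^2+4\theta_{\rm crit}^2Z^2/q_{\rm c}^2}}\Big),$$

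*where $q_{\rm c}=q_{\theta_{\rm crit}}$ and $Z$ is standard Gaussian.*

## IV. Special cases

### A. The random regular setup

Let $p_d=1$ and $W=1$. By Lemma B.1, $\chi(\lambda)=b\,g_*(\lambda)$, so $\lambda_{\rm s}=d$. Since $1/Q(\lambda)=\lambda-d\,g_*(\lambda)$, formula (4) gives

$$\theta_{\rm b}=\frac{d-2}{\sqrt{d-1}},\qquad\theta_{\rm crit}=\frac{d(d-2)}{d-1},$$

in agreement with [1]. The transition at $\theta_{\rm b}$ is continuous. By Result 3, any randomness in $|W|$ makes it discontinuous.

### B. The Poissonian setup

Let $p$ be a Poisson law truncated at $d$, and let $W=1$. The offspring law is the same Poisson law truncated at $d-1$, so $\kappa\le c$. The noise is therefore in the Lifshitz phase whenever $d\ge c^2+1$.

This covers the main example of [1], where $c=4$, $d=20$ and $\lambda_{\rm b}=2\sqrt{19}$. A sum $S$ of at most $20$ copies of $g(\lambda_{\rm b})$ satisfies $S\le20/\sqrt{19}$, and hence

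$$\frac1{\lambda_{\rm b}-S}\le\frac1{\lambda_{\rm b}}+\frac S{36}.$$

Taking expectations in the cavity recursion gives $\mathbb Eg\le9/(8\lambda_{\rm b})$, and then $Q(\lambda_{\rm b})\le9/(8\lambda_{\rm b})$. Jensen's inequality and $g\ge1/\lambda_{\rm b}$ give $Q(\lambda_{\rm b})\ge(\lambda_{\rm b}-4/\lambda_{\rm b})^{-1}$. Thus

$$7.7<\theta_{\rm crit}=\theta_{\rm b}<8.3 .$$

The value $\theta=5$ is placed in the recovery phase in [1], but there $O_1\to0$. This does not conflict with the simulations in [1]. At $N=2000$ we have $R_N<1$, and $p_{20}<10^{-8}$, so the subtrees that determine the limit are absent.

## V. Conclusions and outlook

Under inhomogeneous sparse noise, the signal eigenvalue must overtake eigenvalues produced by rare regular subtrees. These carry very little spectral mass, which makes the overlap jump. Their depth grows like $\log\log N$, which makes the threshold converge slowly.

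Three points remain open. Result 4 excludes the boundary $\chi(\lambda_{\rm b})=1$ between the two phases. The centre $\hat\theta_N$ in Result 5 depends on the sample, and we do not determine its fluctuations. Our proofs also require bounded degrees and weights.

## Appendix A: The Lifshitz tail

Constants denoted $C$ do not depend on $N$ and may change from line to line. Write

$$\Lambda(R)=\lambda_{\rm b}\cos(\pi/R)=\lambda_{\rm b}-\pi^2\sqrt b\,R^{-2}+O(R^{-4}).$$

In a weighted tree, put

$$S_R(u)=b^{-R}\sum_{v:\ \operatorname{dist}(u,v)=R}\ \prod_{e\in[u,v]}W_e^2 .$$

**Lemma A.1.** *Let $G$ be a finite connected multigraph with at most one cycle, degrees at most $d$ and weights in $[-1,1]$. Then $\|J_G\|\le\lambda_{\rm b}$. If $G$ is a tree, then for every integer $R\ge1$,*

$$\|J_G\|\le\Lambda(R+2)+\lambda_{\rm b}\max_uS_R(u).$$

*Proof.* If $G$ is a tree, orient it away from a leaf. Otherwise orient the cycle cyclically and the other edges away from it. Each vertex has at most one parent and at most $b$ children. Define

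$$T\delta_u=b^{-1/2}\sum_{v\text{ child of }u}W_{uv}\delta_v .$$

Then $J_G=\sqrt b\,(T+T^*)$. The vectors $T\delta_u$ have disjoint supports, so $\|T\|\le1$. This proves the first claim. In a tree, the same reasoning gives $\|T^R\|^2\le\max_uS_R(u)$.

Let $\Gamma=(1-T^*T)^{1/2}$, let $\psi$ be a unit vector, and put $a_j=\|\Gamma T^j\psi\|$. Telescoping gives $\sum_{j=0}^Ra_j^2\le1$ and

$$\langle\psi,T\psi\rangle=\sum_{j=0}^{R-1}\langle\Gamma T^j\psi,\Gamma T^{j+1}\psi\rangle+\langle T^R\psi,T^{R+1}\psi\rangle .$$

A path on $R+1$ vertices has norm $2\cos\frac\pi{R+2}$. So the sum is at most $\sum_{j<R}a_ja_{j+1}\le\cos\frac{\pi}{R+2}$ in modulus. The last term is at most $\|T^R\|^2$ in modulus. ∎

**Proposition A.2.** *Fix $\rho_0<1$. Uniformly over degree laws on $\{0,\dots,d\}$ with $\rho\le\rho_0$, for all large $R$,*

$$\mu([\Lambda(R),\infty))\le\exp(-b^RR^{-C}).$$

*In particular, $\mu([\lambda_{\rm b}-\delta,\infty))=O(\delta^K)$ for every $K$.*

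*Proof.* Let $R$ be a large integer. Choose $j=O(\log R)$ with $\rho_0^j\le R^{-4}$, and put $n=R-j$.

Condition on the first $n$ generations of $\mathcal T$. Then $S_R(o)$ is at most $b^{-n}$ times a sum of at most $2b^n$ independent variables, one for each vertex $u$ of generation $n$. The variable attached to $u$ is $S_j(u)$ computed among the descendants of $u$. It lies in $[0,1]$ and has mean $\rho^j$. By Hoeffding's inequality,

$$\mathbb P\big(S_R(o)>4R^{-4}\big)\le e^{-4\beta},\qquad \beta=b^nR^{-8}\ge b^RR^{-C}.$$

Let $B$ be the ball of radius $L=\lfloor\beta/\log d\rfloor$ about $o$, so that $|B|\le de^\beta$. Since $\mathcal T$ is unimodular, the mass transport principle [20] gives

$$\mathbb E\,\#\{u\in B:S_R(u)>4R^{-4}\}=\mathbb E\big[|B|\,\mathbf 1\{S_R(o)>4R^{-4}\}\big]\le de^{-3\beta}.$$

If there is no such $u$, Lemma A.1 gives

$$\|J_B\|\le\Lambda(R+2)+4\lambda_{\rm b}R^{-4}\le(1-R^{-3})\Lambda(R+3).$$

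Closed walks of length $2L$ from $o$ stay in $B$. On this event, Markov's inequality shows that the spectral measure at $o$ gives mass at most $(1-R^{-3})^{2L}$ to $[\Lambda(R+3),\infty)$. Take expectations and enlarge $C$. ∎

## Appendix B: The determinant

For $|\gamma|<\frac12$ and $|w|\le1$, put

$$P(\gamma)_{mn}=\binom{m+n}n\gamma^{m+n+1},\qquad D(w)=\operatorname{diag}(w^{2n+1}).$$

Thus $H=\kappa\,\mathbb EP(\gamma)$ and $D=\mathbb ED(W)$.

**Lemma B.1.** *For $i\in\mathbb Z/m\mathbb Z$, let $0<|\gamma_i|<\frac12$, $|W_i|\le1$ and $0<|\hat g_i|<1$ satisfy*

$$1/\hat g_i=1/\gamma_i-W_{i-1}^2\hat g_{i-1}.$$

*With $\xi=\prod_iW_i\hat g_i$,*

$$\operatorname{Tr}\prod_{i=1}^mP(\gamma_i)D(W_i)=\sum_{n\ge0}\xi^{2n+1}=\frac{\xi}{1-\xi^2}.$$

*Proof.* Identify $\ell^2$ with the Hardy space of the unit disc. Put $G_i(u)=(\gamma_i^{-1}-u)^{-1}$, which maps the closed disc into the open disc. Evaluation on monomials shows that $P(\gamma_i)D(W_i)$ is the operator

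$$f\mapsto W_iG_i\cdot f(W_i^2G_i).$$

The product therefore has the form $f\mapsto\Xi\cdot(f\circ\Phi)$. At $u_0=W_m^2\hat g_m$ we have $\Phi(u_0)=u_0$, $\Xi(u_0)=\xi$ and $\Phi'(u_0)=\xi^2$.

Conjugate by a disc automorphism that moves $u_0$ to $0$. This preserves the trace and makes the operator triangular in the monomial basis, with diagonal entries $\xi^{2n+1}$. ∎

*Proof of Lemma 1.* For real $a\in\ell^2$ and $0<\gamma<\frac12$,

$$\langle a,P(\gamma)a\rangle=\int_0^\infty e^{-t/\gamma}\Big(\sum_n\frac{a_nt^n}{n!}\Big)^2dt .$$

So $P(\gamma)$ and its derivative in $\gamma$ are positive definite. Since $\gamma(\lambda)>0$ and $\gamma'(\lambda)<0$, we have $0\preceq H(\lambda)\preceq\kappa P(\gamma_{\rm b})$, and $H'(\lambda)$ is negative definite for $\lambda>\lambda_{\rm b}$.

Apply Lemma B.1 with $\gamma_i=\gamma_{\rm b}$, $W_i=1$ and $\hat g_i=b^{-1/2}$, for every $m$. It shows that the eigenvalues of $P(\gamma_{\rm b})$ are $b^{-n-1/2}$, $n\ge0$. Now $H^{1/2}DH^{1/2}\preceq H$. Hence $\chi\le\kappa/\sqrt b$, and all other eigenvalues are at most $\kappa b^{-3/2}\le b^{-1/2}$. It follows that $\Delta$ equals $1-\chi$ times a positive factor.

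Wherever $\chi>b^{-1/2}$, it is a simple eigenvalue of $HD$. If $\phi$ is a right eigenvector, then $\psi=D\phi$ is a left eigenvector. First-order perturbation theory gives

$$\chi'=\chi\,\frac{\langle\psi,H'\psi\rangle}{\langle\psi,H\psi\rangle}<0 .$$

As $\chi$ is continuous and vanishes at infinity, all the claims follow. ∎

## Appendix C: Expansion of traces

From now on we generate the graph by pairing its $M$ half-edges uniformly. A loop contributes $2W$ to the diagonal, and $\|J\|\le d$. The multigraph is simple with probability bounded away from zero, and is then uniform [19]. Statements that hold in probability therefore transfer to the original model.

Let $\mu_N$ be the measure $\mu$ built from the degree law $(N_k/N)$. Write $\|f\|_\infty$ and $\|f\|_{C^{10}}$ for norms on $[-d,d]$.

**Proposition C.1.** *There is a distribution $\nu$ supported in $[-d,d]$, with $\nu(1)=0$ and $|\nu(f)|\le C\|f\|_{C^{10}}$, such that for all smooth $f$,*

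$$\big|\mathbb E\operatorname{Tr}f(J)-N\mu_N(f)-\nu(f)\big|+|\mu_N(f)-\mu(f)|\le CN^{-1/3}\|f\|_{C^{10}}.\tag{8}$$

*Proof.* **A rational formula.** Put $s=1/M$ and $y_k=N_k/M$ for $1\le k\le d$. The point $y$ lies in the simplex $\Sigma=\{y\ge0:\sum_k ky_k=1\}$.

Number the half-edges at each vertex. The *shape* of a closed walk is its class under relabelling of vertices of equal degree. Suppose a shape has $e$ edges and $v=\sum_k v_k\le e+1$ vertices, of which $v_k$ have degree $k$. Let $\mathsf w$ be the expected product of its weights. Its contribution to $M^{-1}\mathbb E\operatorname{Tr}J^\ell$ is

$$\mathsf w\;s^{e+1-v}\,\frac{\prod_k\prod_{i=0}^{v_k-1}(y_k-is)}{\prod_{j=1}^e(1-(2j-1)s)}.\tag{9}$$

Let $f$ be a polynomial of degree $n$ with $f(0)=0$. By (9), for $M\ge2n$,

$$M^{-1}\mathbb E\operatorname{Tr}f(J)=\Psi(y,s),$$

where $\Psi$ is rational. With $\Omega(s)=\prod_{j\le n}(1-(2j-1)s)$, the product $\Omega\Psi$ is a polynomial of degree at most $n$ in $y$ and at most $n+1$ in $s$.

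**Interpolation.** At most $M$ vertices are non-isolated. So $|\Psi(y,1/M)|\le\|f\|_\infty$ for every even $M\ge 2n$ and every $y\in\Sigma\cap M^{-1}\mathbb Z^d$. These points form a $C/M$-net of $\Sigma$, as one sees by rounding $y_2,\dots,y_d$ down and adjusting $y_1$.

Markov's inequality for convex bodies [21] states that $\sup_\Sigma|\nabla F|\le Cn^2\sup_\Sigma|F|$ for polynomials $F$ of degree $n$. Let $M_0=C_0n^2$, with $C_0$ a large even integer. Then $|\Psi(y,1/M)|\le2\|f\|_\infty$ on all of $\Sigma$, for every even $M\ge M_0$.

The points $1/M$ are $2M_0^{-2}$-dense in $[0,1/M_0]$, and $\frac12\le\Omega\le1$ on this interval. Markov's inequality in $s$ gives $|\Omega\Psi|\le4\|f\|_\infty$ on $\Sigma\times[0,1/M_0]$. Further applications of it give, on the same set,

$$|\nabla_y^i\partial_s^j\Psi|\le Cn^{2i+4j}\|f\|_\infty\qquad(i\le1,\ j\le2).\tag{10}$$

**Expansion.** Taylor's formula yields

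$$\big|\mathbb E\operatorname{Tr}f(J)-M\Psi(y,0)-\partial_s\Psi(y,0)\big|\le Cn^8\|f\|_\infty/M .$$

For $M<M_0$ the same bound holds trivially, because the left side is at most $Cn^4\|f\|_\infty$.

Only tree shapes survive at $s=0$, and they give $M\Psi(y,0)=N\mu_N(f)$. Define $\nu(f)=\partial_s\Psi(p/c,0)$ and $\nu(1)=0$. Since $|y-p/c|\le CN^{-1/3}$, estimate (10) proves (8) for polynomials of degree $n$, with $n^8\|f\|_\infty$ in place of $\|f\|_{C^{10}}$. The Chebyshev coefficients of a smooth $f$ are $O(n^{-10}\|f\|_{C^{10}})$. Summing over them completes the proof. ∎

**Proposition C.2.** *There is a function $\mathcal R$, analytic on $|z|>\lambda_{\rm b}$ and bounded there if $\rho<1$, such that*

$$\nu\big((z-\cdot)^{-1}\big)=\frac{\Delta'(z)}{\Delta(z)}-\mathcal R'(z)\qquad(|z|>\lambda_{\rm b},\ z\notin[-d,d]).\tag{11}$$

*Consequently $\nu=\iota\,\delta_{\lambda_{\rm s}}$ on $(\lambda_{\rm b},\infty)$.*

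*Proof.* We compute $\sum_{\ell\ge1}\nu(t^\ell)z^{-\ell}/\ell$ for large $|z|$ by differentiating (9) at $s=0$, $y=p/c$. Only shapes with at most one cycle contribute.

**Trees.** A tree shape that uses a degree with $p_k=0$ contributes nothing. For the others $\mathsf w\ge0$, and differentiation multiplies (9) by

$$e^2-\sum_k\binom{v_k}2\frac1{y_k}=O(\ell^2).$$

Trees thus contribute $O(\ell^2\mu(t^\ell))$ to $\nu(t^\ell)$. Their series is analytic on $|z|>\lambda_{\rm b}$. If $\rho<1$, it is bounded there by Proposition A.2.

**One cycle.** Let $\mathcal C_m$ be a cycle of length $m\ge1$, in which the edge from $i$ to $i+1$ has weight $W_i$. Give its vertices independent degrees of law $(k-1)r_k/\kappa$, and complete these degrees by attaching copies of $\mathcal T'$ through weighted edges. Deleting the cycle edges leaves at vertex $i$ a Green function $\gamma_i$ distributed as $\gamma$.

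Let $\mathcal L_m$ be the sum of $\ell^{-1}z^{-\ell}\prod W$ over the closed walks in $\mathcal C_m$ that use every cycle edge, where $\ell$ is the length of the walk.

A shape with an $m$-cycle has $2m$ choices of a marked oriented cycle edge. Summing over degrees and half-edge numbers gives $\sum_k k(k-1)y_k=\kappa$ for each cycle vertex. It gives $ky_k=r_k$ for each other vertex of degree $k$. Unicyclic shapes therefore contribute

$$\sum_{m\ge1}\frac{\kappa^m}{2m}\,\mathbb E\mathcal L_m .\tag{12}$$

Lift walks to the universal cover of $\mathcal C_m$, a tree with periodic axis $\mathbb Z$. Let $\hat g_i$ be the Green function at $i$ of the part to the left of the edge $(i,i+1)$. It satisfies the recursion of Lemma B.1, and $|\hat g_i|\le g_*:=g_*(|z|)$. Walks from $i$ stopped on first reaching $i+1$ have total weight $W_i\hat g_i$. Put $\xi=\prod_{i=1}^m W_i\hat g_i$. We sort the closed walks by their winding number $w$.

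For $w\ge1$ we use the cycle lemma [23]. Extend the lifted walk periodically to all times. Each period contains exactly $w$ first hitting times of points of $m\mathbb Z$. So exactly $w$ of the $\ell$ rotations of the walk are first-passage walks from $0$ to $wm$. These closed walks therefore contribute $\xi^w/w$. By reversal, winding number $-w$ contributes the same.

For $w=0$, rotate the walk so that it starts at the leftmost axis point $i$ of its lift. There are $m$ choices of $i$ modulo $m$. The lift must reach $i+m$, return to $i$, and finish with a closed walk that never crosses the edge $(i-1,i)$. The three pieces have total absolute weights at most $g_*^m\prod|W_i|$, $g_*^m\prod|W_i|$ and $|z|g_*\le2$.

Since $|\xi|\le g_*^m\prod|W_i|\le2^{-1/2}$, we obtain, uniformly on $|z|\ge\lambda_{\rm b}$,

$$\mathcal L_m=\frac{2\xi}{1-\xi^2}+O\Big(m\,g_*^{2m}\prod_{i=1}^mW_i^2\Big).$$

The same bounds justify the rearrangements of sums for large $|z|$.

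By Lemma B.1 and independence, $\kappa^m\,\mathbb E[\xi/(1-\xi^2)]=\operatorname{Tr}(HD)^m$. Hence (12) equals $-\log\Delta(z)$ plus a series of analytic terms dominated by $C\sum_m(\rho\,b\,g_*^2)^m$. This series converges locally uniformly on $|z|>\lambda_{\rm b}$, and it is bounded if $\rho<1$.

**Conclusion.** Let $\mathcal R$ be the sum of this series and the tree series. For large $|z|$,

$$\sum_{\ell\ge1}\frac{\nu(t^\ell)}{\ell z^\ell}=-\log\Delta(z)+\mathcal R(z).$$

Differentiation and analytic continuation give (11). A compactly supported distribution is recovered from the jump of its Stieltjes transform across the real axis. The last claim thus follows from Lemma 1. ∎

## Appendix D: The top of the noise spectrum

We shall need a variance bound. Order the half-edges uniformly at random, pair consecutive ones, and attach i.i.d. weights to the pairs. Let $F$ be a function of the result. Write $F^{ij}$ for its value after transposing positions $i$ and $j$, and $F^e$ for its value after resampling the weight of pair $e$. The random transposition walk has spectral gap $2/M$ [22]. Together with the Efron–Stein inequality, this gives

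$$\operatorname{Var}F\le\frac1M\sum_{i<j}\mathbb E(F-F^{ij})_+^2+\sum_e\mathbb E(F-F^e)_+^2 .\tag{13}$$

Each move changes $J$ by a matrix of bounded norm, supported on the endpoints of at most two edges.

### 1. Lower bound

Call a vertex *good* if its ball of radius $R$ is a full ball of the $d$-regular tree, with all weights of modulus at least $1-R^{-3}$. Signs can be removed on a tree, and the ball contains a $b$-ary tree with $R+1$ levels. Its top eigenvalue is therefore at least $(1-R^{-3})\Lambda(R+2)$.

Either keep $R$ fixed, or assume (7) and take $R=\lfloor R_N-C\log R_N\rfloor$ with $C$ large. The ball has at most $3b^R$ edges. Exploring it one edge at a time shows that a vertex of degree $d$ is good with probability at least

$$\tfrac12\Big(\tfrac12r_d\,\mathbb P(|W|\ge1-R^{-3})\Big)^{3b^R}=N^{-o(1)}.$$

The number of good vertices thus has mean $N^{1-o(1)}$. A move changes it by at most $Cb^R\le C\log N$, so its variance is $O(N\log^2N)$ by (13).

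Whp there are therefore at least $\sqrt N$ good vertices. Among them we can select any fixed number whose balls are disjoint and non-adjacent. By interlacing, for every fixed $j$, whp

$$\lambda_j(J)\ge(1-R^{-3})\Lambda(R+2).\tag{14}$$

### 2. The outlier

**Proposition D.1.** *We have $\lambda_1(J)\to\lambda_*$, and $\lambda_j(J)\to\lambda_{\rm b}$ for fixed $j\ge2$. If $\iota=1$, then $\|u_1\|_\infty\to0$.*

*Proof.* For smooth $f$ supported in $(\lambda_{\rm b},\infty)$, Appendix C gives $\mathbb E\operatorname{Tr}f(J)\to\iota f(\lambda_{\rm s})$. Fix $a>\lambda_{\rm b}$. The expected number of eigenvalues above $a$ is then at most $\iota+o(1)$. If $\iota=1$, whp they all lie in any prescribed neighbourhood of $\lambda_{\rm s}$. In view of (14), it remains to show that for $\iota=1$ and $a<\lambda_{\rm s}$ there is whp at least one of them, and to bound $u_1$.

Take $f\ge0$ smooth, convex, and vanishing exactly on $(-\infty,a]$. Convexity gives

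$$\operatorname{Tr}f(J)-\operatorname{Tr}f(J')\le\operatorname{Tr}\big[f'(J)(J-J')\big].$$

Since $f'(J)$ is positive semidefinite, (13) yields

$$\operatorname{Var}\operatorname{Tr}f(J)\le C\,\mathbb E\sum_vf'(J)_{vv}^2 .$$

Approximate $f'$ within $\epsilon$ on $[-d,d]$ by a polynomial of degree $L$. If the ball of radius $L$ about $v$ has at most one cycle, Lemma A.1 gives $f'(J)_{vv}\le2\epsilon$. A given ball has two or more cycles with probability $O(N^{-2})$. The variance is thus at most $C\epsilon\,\mathbb E\operatorname{Tr}f'(J)+o(1)$, and so it tends to zero. Hence $\operatorname{Tr}f(J)\to f(\lambda_{\rm s})>0$, and there is whp an eigenvalue above $a$.

Finally, $f'(\lambda_1(J))\|u_1\|_\infty^2\le\max_vf'(J)_{vv}\le2\epsilon$ whp. ∎

### 3. Proof of Result 4(a)

The lower bound is (14). For the upper bound, let $\nu^0=\nu-\iota\delta_{\lambda_{\rm s}}$, which is supported in $[-d,\lambda_{\rm b}]$. We must rule out a contribution of $\nu^0$ at the edge. This rests on two properties.

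*(i) The potential is bounded.* For real $z>\lambda_{\rm b}$, put $U(z)=\nu^0(\log(z-\cdot))$. Integrating (11) shows that, just to the right of $\lambda_{\rm b}$,

$$U=\log|\Delta|-\mathcal R-\iota\log|z-\lambda_{\rm s}|+\text{const}.$$

Since $\rho<1$ and $\Delta(\lambda_{\rm b})\neq0$, the function $U$ stays bounded as $z\downarrow\lambda_{\rm b}$.

*(ii) Near the edge, $\nu^0$ is almost positive.* Let $h\ge0$ be smooth and supported in $[\lambda_{\rm b}-\delta,\lambda_{\rm b}+\delta]$, with $\delta$ small. Apply (8) to an admissible graph on $\lceil\delta^{-3K}\rceil$ vertices. The expected trace is nonnegative, and Proposition A.2 bounds the leading term. Hence, for every $K$,

$$\nu^0(h)\ge-C_K\,\delta^K\|h\|_{C^{10}}.$$

Now let $R=R_N+C_1\log R_N$. By Proposition A.2, we may take $C_1$ so large that $N\mu_N([\Lambda(R),\infty))\to0$. Put $\epsilon=\lambda_{\rm b}-\Lambda(R)$. Choose a smooth $f$ with $0\le f\le1$ that vanishes below $\Lambda(R)$, equals $1$ above $\Lambda(R+1)$, and has $\|f\|_{C^{10}}\le\epsilon^{-C}$. By (8),

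$$\mathbb E\operatorname{Tr}f(J)=\iota+\nu^0(f)+o(1).\tag{15}$$

To bound $\nu^0(f)$, introduce

$$\phi(t)=\log\frac{\lambda_{\rm b}+\sqrt\epsilon-t}{\lambda_{\rm b}+2\epsilon-t},\qquad L=\log\frac1{3\sqrt\epsilon},\qquad\delta=\epsilon^{1/30}.$$

Then $\phi\ge Lf$ for $t\le\lambda_{\rm b}+\epsilon$. By (i),

$$\nu^0(\phi)=U(\lambda_{\rm b}+\sqrt\epsilon)-U(\lambda_{\rm b}+2\epsilon)=O(1).$$

Take a smooth cutoff $0\le\eta\le1$ that equals $1$ on $[\lambda_{\rm b}-\delta/2,\lambda_{\rm b}+\epsilon/2]$ and is supported in $[\lambda_{\rm b}-\delta,\lambda_{\rm b}+\epsilon]$. We choose its $j$th derivative to be $O(\delta^{-j})$ on the left and $O(\epsilon^{-j})$ on the right. Put $h=\eta(\phi-Lf)\ge0$. In a neighbourhood of the support of $\nu^0$,

$$Lf=\phi-(1-\eta)\phi-h .$$

The function $(1-\eta)\phi$, extended by zero to the right of $\lambda_{\rm b}$, has $C^{10}$ norm $O(\sqrt\epsilon\,\delta^{-11})=o(1)$. Also $\|h\|_{C^{10}}\le\epsilon^{-C}$, so (ii) gives $\nu^0(h)\ge-o(1)$. Therefore $L\,\nu^0(f)\le C$. As $L\to\infty$, we get $\limsup\nu^0(f)\le0$.

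By (15), the expected number of eigenvalues above $\Lambda(R+1)$ is at most $\iota+o(1)$. By Proposition D.1, this number is at least $\iota$ whp. So it equals $\iota$ whp, and

$$\lambda_{1+\iota}(J)\le\Lambda(R+1)=\lambda_{\rm b}-\pi^2\sqrt b\,R_N^{-2}+O(\tau_N).\qquad∎$$

## Appendix E: Adding the signal

Let $m_N$ be the spectral measure of $J$ at $x/\sqrt N$, and let $Q_N$ be its Stieltjes transform. Suppose first that $\mathbb EX^4<\infty$. Given $J$, the variable $m_N(f)=x^\top f(J)x/N$ has mean $N^{-1}\operatorname{Tr}f(J)$ and variance at most $C\|f\|_\infty^2/N$. By (13), $\operatorname{Var}\operatorname{Tr}f(J)\le CN\|f'\|_\infty^2$. Together with (8), this gives

$$\mathbb E|m_N(f)-\mu(f)|\le CN^{-1/3}\|f\|_{C^{10}}.\tag{16}$$

With only a second moment, truncating the entries of $x$ shows that $m_N\to\mu$ weakly. By Proposition D.1, $Q_N$ and its derivatives converge to those of $Q$, locally uniformly on $(\lambda_{\rm b},\infty)\setminus\{\lambda_*\}$.

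### 1. Proof of Result 1

Put $x^\perp=x-\iota\langle x,u_1\rangle u_1$, and define $Q_N^\perp$ from $x^\perp$. Since $\mathbb E\langle x,u_1\rangle^2=1$, replacing $x$ by $x^\perp$ changes $A$ by $O_{\mathbb P}(N^{-1/2})$ in norm. Moreover $Q_N^\perp\to Q$ with its derivatives, locally uniformly on all of $(\lambda_{\rm b},\infty)$.

If $\iota=1$, the new matrix keeps $u_1$ as an eigenvector, and we restrict it to the orthogonal complement of $u_1$. In either phase, the remaining matrix has at most one eigenvalue above $\lambda_{1+\iota}(J)$, namely the root of $\theta Q_N^\perp=1$. Its top eigenvalue therefore tends to $\lambda_\theta$. By interlacing, each of the following eigenvalues tends to $\lambda_{\rm b}$. This proves the eigenvalue limits.

In cases 2 and 3, the eigenvalue $\hat\lambda$ that tends to $\lambda_\theta$ stays away from the spectrum of $J$. Its eigenvector satisfies

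$$v=\theta\hat q\,(\hat\lambda-J)^{-1}x,\qquad\hat q=\langle x,v\rangle/N .$$

Taking norms gives $\hat q^2=-1/(\theta^2Q_N'(\hat\lambda))\to q_\theta^2$.

The spectral measure of $A$ at $x/\sqrt N$ has Stieltjes transform $Q_N/(1-\theta Q_N)$. It therefore converges weakly to the measure $\mu_\theta$ with transform $(1/Q-\theta)^{-1}$. If $\theta<\theta_{\rm crit}$, this function is analytic and bounded on $(\lambda_*,\infty)$, so $\mu_\theta([\lambda_*,\infty))=0$. Since $\lambda_1(A)\to\lambda_*$, we get $O_1\to0$. If $\theta<\theta_{\rm b}$, then likewise $\mu_\theta([\lambda_{\rm b},\infty))=0$, and $O_j\to0$ for each fixed $j$. ∎

### 2. Proof of Result 2

Mark the vertices of $\mathcal T$ and $\mathcal T'$ with independent copies $X_u$ of $X$. Let $G$ and $G'$ be the resolvents of the two trees at $\lambda_\theta$. Define

$$\omega=1/G'_{oo},\qquad h=\theta q_\theta\,\omega\sum_uG'_{ou}X_u,\qquad V=\theta q_\theta\sum_uG_{ou}X_u .\tag{17}$$

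The sums converge in $L^2$. The Schur complement formula at the root gives (5) and (6). Also

$$\mathbb EV^2=-\theta^2q_\theta^2Q'(\lambda_\theta)=1,\qquad\mathbb E[X_oV]=\theta q_\theta Q(\lambda_\theta)=q_\theta .$$

Fix a compact neighbourhood of $[-d,\lambda_{\rm b}]\cup\{\lambda_*\}$ that avoids $\lambda_\theta$. Let $f$ be a polynomial within $\epsilon$ of $(\lambda_\theta-t)^{-1}$ on this set. Whp,

$$\|v-\theta q_\theta f(J)x\|\le C\epsilon\sqrt N .$$

The marked graph converges locally in probability to the marked tree $\mathcal T$ [19]. So the empirical law of $(k_i,x_i,\theta q_\theta(f(J)x)_i)$ converges to the corresponding law at the root of $\mathcal T$. There the last coordinate is within $C\epsilon$ of $V$ in $L^2$. Let $\epsilon\to0$. ∎

### 3. Proof of Result 3

By monotone convergence,

$$q_{\rm b}^{-2}=\theta_{\rm b}^2\int\frac{\mu(dt)}{(\lambda_{\rm b}-t)^2}.$$

If $\rho<1$, the integral is finite by Proposition A.2. If $\rho=1$, then $\mu$ is a mixture of $\delta_0$ and the Kesten–McKay law. The density of the latter vanishes like a square root at $\lambda_{\rm b}$, so the integral diverges. ∎

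### 4. Proof of Result 4(b)

Write $R=R_N$. Take a smooth $0\le\eta\le1$ that equals $1$ below $\lambda_{\rm b}-2/R$ and $0$ above $\lambda_{\rm b}-1/R$, with $\|\eta\|_{C^{10}}\le CR^{10}$. Put

$$\tilde x=\eta(J)x,\qquad\tilde A=J+\frac\theta N\tilde x\tilde x^\top,\qquad\tilde Q(z)=\int\frac{\eta(t)^2\,m_N(dt)}{z-t}.$$

By (16) and Proposition A.2, each of the quantities

$$N^{-1/2}\|x-\tilde x\|,\qquad\|A-\tilde A\|,\qquad|\tilde Q^{(j)}(\lambda_{\rm b})-Q^{(j)}(\lambda_{\rm b})|\quad(j=0,1,2)$$

is $O_{\mathbb P}(R^{-K})$ for every $K$. Here $Q''(\lambda_{\rm b})$ is finite by the same proposition.

For $z\ge\lambda_{\rm b}-1/(2R)$ we have $z-t\ge(\lambda_{\rm b}-t)/2$ on the support of $\eta$. Hence $0\le\tilde Q''(z)\le8\tilde Q''(\lambda_{\rm b})=O_{\mathbb P}(1)$.

Suppose that $\theta\to\theta_{\rm b}$ with $\theta\ge\theta_{\rm b}-CR^{-2}$. By Taylor's formula, $\theta\tilde Q(z)=1$ has whp a root

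$$z(\theta)=\lambda_{\rm b}+q_{\rm b}^2(\theta-\theta_{\rm b})+O_{\mathbb P}\big((\theta-\theta_{\rm b})^2+R^{-4}\big),\tag{18}$$

and $\tilde Q'(z(\theta))\to Q'(\lambda_{\rm b})$.

Let $\mathcal H_-$ be the span of the eigenvectors of $J$ with eigenvalue below $\lambda_{\rm b}-1/R$. It contains $\tilde x$ and is invariant under $\tilde A$. On its orthogonal complement, $\tilde A=J$. On $\mathcal H_-$, the top eigenvalue of $\tilde A$ is nondecreasing in $\theta$, and it equals $z(\theta)$ in the range above. The other eigenvalues on $\mathcal H_-$ are at most $\lambda_{\rm b}-1/R$.

By (18) and part (a), after enlarging $C_*$ we have whp

$$z(\theta_N-C_*\tau_N)\le\lambda_{1+\iota}(J)-\tau_N,\qquad z(\theta_N+C_*\tau_N)\ge\lambda_{1+\iota}(J)+\tau_N .$$

Suppose $\theta\ge\theta_N+C_*\tau_N$. Then $z(\theta)$ is the $(1+\iota)$th eigenvalue of $\tilde A$, at distance at least $\tau_N$ from all the others. The squared overlap of its eigenvector with $\tilde x$ is $-1/(\theta^2\tilde Q'(z(\theta)))$, which tends to $q_{\rm b}^2$. Since $\|A-\tilde A\|=o_{\mathbb P}(\tau_N)$, the Davis–Kahan theorem gives $O_{1+\iota}\to q_{\rm b}^2$.

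Suppose $\theta\le\theta_N-C_*\tau_N$. Then $\lambda=\lambda_{1+\iota}(A)\ge\lambda_{1+\iota}(J)$ lies at least $\tau_N$ above the spectrum of $\tilde A$ on $\mathcal H_-$. Project the identity

$$(\lambda-\tilde A)v_{1+\iota}=(A-\tilde A)v_{1+\iota}$$

onto $\mathcal H_-$. The component of $v_{1+\iota}$ in $\mathcal H_-$ has norm at most $\sqrt N\,\|A-\tilde A\|/\tau_N=o_{\mathbb P}(\sqrt N)$. As $\tilde x\in\mathcal H_-$, we get $O_{1+\iota}\to0$. ∎

### 5. Proof of Result 5

We have $1/\hat\theta_N=Q_N^\perp(\lambda_1(J))\to Q(\lambda_{\rm s})$, so $\hat\theta_N\to\theta_{\rm crit}$. By Proposition D.1 and Lindeberg's theorem, $Z_N=\langle x,u_1\rangle$ converges in law to $Z$.

Write $\lambda_1(A)=\lambda_1(J)+y/\sqrt N$. Whp $Z_N\ne0$, and $y$ is then the unique positive root of

$$\frac1\theta=Q_N^\perp\Big(\lambda_1(J)+\frac y{\sqrt N}\Big)+\frac{Z_N^2}{y\sqrt N}.$$

Subtract $1/\hat\theta_N$ and multiply by $\sqrt N$. Locally uniformly in $y>0$, the equation becomes

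$$-\frac{s}{\theta_{\rm crit}^2}=-\frac{y}{\theta_{\rm crit}^2q_{\rm c}^2}+\frac{Z_N^2}{y}+o_{\mathbb P}(1).$$

The right side of the exact equation is decreasing in $y$, so

$$y=\frac{q_{\rm c}^2}2\Big(s+\sqrt{s^2+4\theta_{\rm crit}^2Z_N^2/q_{\rm c}^2}\Big)+o_{\mathbb P}(1).$$

Finally,

$$\frac1{O_1}=-\theta^2Q_N'(\lambda_1(A))=\frac1{q_{\rm c}^2}+\frac{\theta_{\rm crit}^2Z_N^2}{y^2}+o_{\mathbb P}(1).$$

Substituting the value of $y$ gives the stated law. ∎
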